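# Optimal design of risk charges and dividend restrictions under a long-horizon ruin probability constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurance company with a diffusion reserve chooses its dividends and its retention in $[l,1]$, $l>0$, to maximize expected discounted payouts. Its drift is any positive continuous function of the retention. A supervisor may forbid dividends below a level, and may levy an arbitrary nonnegative charge that depends on the retention alone and is not refunded. We seek the regulation that leaves the company most valuable while keeping its ruin probability at most $\varepsilon$. We prove that every optimal regulation acts as a plain cap on the retention together with a dividend level, and collects no charge. This holds at every horizon for the ruin probability conditioned on long survival. For the ruin probability started from the dividend level, it holds beyond an explicit horizon of order $\log(2/\varepsilon)$ and can fail at short horizons. When the drift increases at a positive rate, a mild standard is best met without a cap. As the horizon grows, the optimal cap approaches the retentions with the largest ratio of drift to volatility.

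**MSC (2020):** Primary 91G05, 93E20; Secondary 60J60, 91A65.

**Keywords:** Regular-singular control; Ruin probability; Nonlinear charge; Retention cap; Dividend restriction.

## 1. Introduction

We study a company that controls its reinsurance and dividends so as to maximize the present value of dividends until ruin. Diffusion models of this kind were solved by Radner and Shepp [14] (1996) and Højgaard and Taksar [7] (1999). Guo, Liu and Zhou [4] (2004) added a charge $a(U-p)^2$ for deviation of the retention $U$ from a preferred level $p$.

The optimal company may fail too early for its policyholders. Paulsen [13] (2003) therefore allowed dividends only above a level from which ruin within $T$ years has probability at most $\varepsilon$. He, Hou and Liang [6] (2008) included reinsurance, and Liang and Yao [10] (2010) treated the model with the quadratic charge. Later work adds capital injections [11] or random liabilities [2]. In all these papers the price of risk is given, and only the dividend rule is adjusted.

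Yet the supervisor in [10] has two instruments: the dividend level, and a preferred risk level enforced by a charge. It is natural to ask which charge should be used. This is an infinite-dimensional leader-follower problem. A change of the charge at one retention moves the company's whole feedback rule, and the ruin probability has no closed form.

We solve this problem over all nonnegative charges that depend on the retention alone. Each regulation can be replaced by a cap and a dividend level which, from every initial reserve, give at least the same company value, expected lifetime and long-horizon survival probability. The design problem thus has only two parameters. Under the assumptions of [10] and a condition on the horizon, the solution found there is optimal among all regulations when the standard is mild. If $p<1$, it keeps a vanishing fraction of the attainable value as $T\to\infty$.

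The closest result in spirit is that of Amador and Bagwell [1] (2013), who give conditions for caps to be optimal in static delegation with money burning. Their agent's type has a given distribution. Here the type is the reserve, whose law responds to the regulation. Milne and Whalley [12] (1999) and Hugonnier and Morellec [8] (2017) study how dividend-paying banks respond to particular rules. Han and Li [5] (2026) design insurance menus for mean-variance customers. Bäuerle and Bayraktar [3] (2012) use stochastic ordering to minimize ruin probabilities when the risk is controlled directly.

The ratio of the value function to its derivative already appears in [10]. Our main step is to use it as the state variable, which removes the retention from the equation for the ruin time. To pass from Laplace transforms to fixed horizons we use the spectral form of hitting times (Kent [9]) and classical ideas on unimodality (Rösler [15], Sato [16]).

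Section 2 sets up the model and Section 3 states the main results. Section 4 examines the horizon condition, and Section 5 gives examples. Section 6 lists the lemmas, Section 7 proves the main results, and the appendix proves the lemmas.

## 2. Nonlinear mathematical model

Fix $c,\sigma>0$, $l\in(0,1)$ and a continuous function $m:[l,1]\to(0,\infty)$. Put $v(U)=\sigma^2U^2/2$.

A *charge* is a lower semicontinuous function $h:[l,1]\to[0,\infty]$ that is not identically infinite. The value $\infty$ prohibits a retention. The *cap* $h_u$ equals $0$ on $[l,u]$ and $\infty$ on $(u,1]$, so $h_1=0$.

Given $h$ and a dividend level $b\ge0$, the reserve follows
$$dR_t=[m(U_t)-h(U_t)]\,dt+\sigma U_t\,dW_t-dL_t,\qquad R_{0-}=x. \tag{2.1}$$
We use the weak formulation. The retention $U_t\in[l,1]$ is progressively measurable, with $h(U_t)$ locally integrable. The dividend process $L$ is adapted, nondecreasing and right-continuous, and $\int 1_{\{R_t<b\}}dL_t=0$. With $\tau=\inf\{t:R_t\le0\}$, the company's value is
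$$V(x;h,b)=\sup_{U,L}\mathbf E_x\int_{[0,\tau]}e^{-ct}dL_t .$$

To describe its optimal response, define
$$\Gamma_h(y)=\max_{U\in[l,1]}\frac{m(U)-h(U)-y}{v(U)},\qquad N(y)=c+y\Gamma_h(y),\qquad B=\frac{\Gamma_h}{N}. \tag{2.2}$$
The function $\Gamma_h$ is convex, Lipschitz and strictly decreasing. Let $y(x)$ solve $y'=N(y)$, $y(0)=0$. Then $N>0$ along the solution. Put
$$b_0(h)=\inf\{x\ge0:\Gamma_h(y(x))\le0\}\le\max m/c,\qquad b_0=b_0(0).$$

By Lemma 6.1, the company reflects its reserve at $\max(b,b_0(h))$. At reserve $x$ it uses the maximizer $U(x)$ in (2.2) for $y=y(x)$. We therefore call $(h,b)$ a *regulation* if $b\ge b_0(h)$ and $b>0$. The last condition only excludes immediate liquidation. For a regulation put
$$y_b=y(b),\qquad \theta=-\Gamma_h(y_b)\ge0 .$$
The dividend restriction binds, meaning $b>b_0(h)$, exactly when $\theta>0$. We say that $(h,b)$ *acts as a cap* if, for almost every $x\in[0,b]$, we have $h(U(x))=0$ and $U(x)$ is the retention induced by one fixed $(h_u,b)$.

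For a horizon $T>0$ we consider two ruin probabilities under the optimal response:
$$\psi_1(h,b)=\mathbf P_b[\tau\le T],\qquad \psi_2(h,b)=\lim_{t\to\infty}\mathbf P_b[\tau\le t+T\mid\tau>t].$$
The first is the one used in [13, 6, 10]. The second applies to a long-established company. Given $x>0$, $\varepsilon\in(0,1)$ and $\psi\in\{\psi_1,\psi_2\}$, the supervisor's problem is
$$V^*(x)=\sup\{V(x;h,b):\ (h,b)\text{ a regulation},\ \psi(h,b)\le\varepsilon\}. \tag{2.3}$$
As in [10], the objective is the company's value. Revenue from the charge is neither counted nor refunded.

The dividend level needed when the other instrument is unused is
$$b^*=\min\{b\ge b_0:\psi(0,b)\le\varepsilon\}.$$
It exists by Theorem 4.1 and Lemma 6.4. Finally, put
$$T_*(b)=\frac3c+\frac{3b}{\sigma l\sqrt{2c}} .$$

## 3. Main result

**Theorem 3.1.** *Assume that*
$$\psi=\psi_2,\qquad\text{or}\qquad \psi=\psi_1\ \text{ and }\ T\ge T_*(b^*). \tag{3.1}$$

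*(i) The supremum in (2.3) is attained by some $(h_u,b)$ with $b\le b^*$. Every optimal regulation acts as a cap.*

*(ii) If $b^*=b_0$, then $(0,b_0)$ is optimal. If $b^*>b_0$, then under every optimal regulation the dividend restriction binds and $\psi=\varepsilon$.*

The inequality in (3.1) holds whenever $T\ge C\log(2/\varepsilon)$, where $C$ depends only on the model (Theorem 4.1). It cannot be deleted (Theorem 4.2).

Theorem 3.1 rests on the following statement, in which the cap does not depend on $x$, $T$ or $\varepsilon$.

**Theorem 3.2.** *For every regulation $(h,b)$, with ruin time $\tau$, there is a regulation $(h_u,b')$, with ruin time $\tau'$, such that for all $x>0$:*

*(i) $V(x;h_u,b')\ge V(x;h,b)$, and the inequality is strict unless $(h,b)$ acts as a cap;*

*(ii) $\mathbf P_x[\tau'\le T]\le\mathbf P_x[\tau\le T]$ for all $T\ge T_*(\max(b,b'))$;*

*(iii) $\mathbf E_x\tau'\ge\mathbf E_x\tau$, and $\psi_2(h_u,b')\le\psi_2(h,b)$ for all $T>0$.*

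The next theorem locates the optimal cap. Put
$$\nu(u)=\frac12\left(\sqrt{1+\frac{2c\sigma^2u^2}{m(u)^2}}-1\right),\qquad \nu_*=\min_{[l,1]}\nu .$$

**Theorem 3.3.** *Let $m$ be nondecreasing and fix $x>0$.*

*(i) Suppose $\inf_{U<1}(m(1)-m(U))/(1-U)>0$. There is $b_1>b_0$, independent of $T$ and $\varepsilon$, such that $(0,b^*)$ is optimal whenever (3.1) holds and $b^*\le b_1$.*

*(ii) Fix $\varepsilon$ and $\psi$, and let $T\to\infty$. The best feasible value with the cap $h_u$ is of exact order $T^{-\nu(u)}$, uniformly in $u$. Hence $V^*(x)\asymp T^{-\nu_*}$, and every limit point of optimal caps maximizes $m(u)/u$. A supervisor who dictates both a reflecting barrier and an arbitrary Borel feedback retention, without charges and under the same constraint, also obtains only $O(T^{-\nu_*})$.*

**Economic and financial explanation.**

(1) Take $m(U)=\mu_1U$ and regard $a(U-p)^2$ as the supervisor's charge. Whenever this charge is actually paid, some cap is strictly better for shareholders and at least as safe in the sense of Theorem 3.2.

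(2) Alternatively, regard the drift $m(U)=\mu U-aU^2-ap^2$ of [10] as a given cost of reinsurance. Suppose it is positive on $[l,1]$, with $\mu>2a>0$ and $0\le p<1$. Both parts of Theorem 3.3 apply. The optimal cap tends to $\max(p,l)$, so the preferred level returns as a limit on quantity. A dividend restriction alone keeps only a fraction of order $T^{-(\nu(1)-\nu_*)}$ of the optimal value.

(3) The two instruments are complements. A binding dividend restriction gives $V''(b-)=\theta>0$, so the company seeks variance near the barrier. A cap checks this behaviour while leaving reinsurance at low reserves free of charge.

## 4. Analysis of risk on model (2.1)

We first show that the constraint can be met, and that (3.1) holds for long horizons. Write $\eta(U)=m(U)/v(U)$.

**Theorem 4.1.** *For every regulation $(h_u,b)$,*
$$\psi_1\le\psi_2\le\frac{T\,v(u)\,\eta(u)^2}{(e^{\eta(u)b/2}-1)^2}. \tag{4.1}$$
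*Consequently there is $C=C(m,\sigma,l,c)$ such that $T\ge T_*(b^*)$ whenever $T\ge C\log(2/\varepsilon)$.*

*Proof.* The retention $U\le u$ chosen at $y\ge0$ satisfies $(m(U)-y)/v(U)\ge(m(u)-y)/v(u)$. Hence $\eta(U)\ge\eta(u)$.

Put $S(x)=\int_0^x\eta(U(s))ds$. The principal eigenvalue $\lambda_1$ of Lemma 6.3 is the minimum of $\int_0^b g'^2e^S\big/\int_0^b g^2e^S/v$ over $g$ with $g(0)=0$. Taking $g(x)=\int_0^{x\wedge(b/2)}e^{-S}$ gives
$$\frac1{\lambda_1}\ge\int_0^{b/2}\!\!\int_{b/2}^b\frac{e^{S(t)-S(s)}}{v(U(t))}\,dt\,ds\ge\frac{(e^{\eta(u)b/2}-1)^2}{v(u)\eta(u)^2}.$$
Since $\psi_1\le\psi_2\le\lambda_1T$ by Lemma 6.3, (4.1) follows. For $u=1$ it gives $b^*\le C\log(2+T/\varepsilon)$, which implies the last claim. ∎

At short horizons a charge can beat every cap.

**Theorem 4.2.** *Let $m(U)=\mu U$ with $\mu^2>2c\sigma^2$, let $\psi=\psi_1$, and fix $x>0$. For all small $l$, and then all small $T$, there is $\varepsilon\in(0,1)$ for which some feasible regulation has a larger value than every feasible $(h_u,b)$.*

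*Proof.* For a regulation put
$$\Lambda=\int_0^b\frac{ds}{\sqrt{v(U(s))}}=\int_0^{y_b}\frac{\sqrt{-\Gamma_h'(y)}}{c+y\Gamma_h(y)}\,dy .$$
If $U(\cdot)$ is Lipschitz, then $\int_0^{R_t}v(U(s))^{-1/2}ds$ is $\sqrt2W$ plus a bounded drift, reflected at $\Lambda$. Comparison with constant drifts gives
$$-4T\log\psi_1\to\Lambda^2\qquad(T\to0). \tag{4.2}$$
The convergence is uniform over families with common bounds on the drift, the Lipschitz constant, $\Lambda$ and $1/\Lambda$. Let $\Lambda_0$ belong to $(0,b_0)$.

*A cheap charge that increases $\Lambda$.* Put $q=\mu^2/(2c\sigma^2)>1$ and take $l<1/8$. On $[\mu l/2,\mu/2]$ we have $\Gamma_0(y)=cq/y$. Fix a smooth nonzero $\varphi\ge0$ supported in $(\mu,2\mu)$, and set
$$\Gamma(y)=\Gamma_0(y)-s\,l^{-1}\varphi(y/l).$$
For small $s>0$, independently of $l$, this function is convex. By convex duality it equals $\Gamma_h$ for
$$h(U)=\mu U-\min_{y\ge0}\{y+v(U)\Gamma(y)\}\ge0 .$$
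Consider $(h,b_0(h))$, whose retention is Lipschitz. By scaling, $\Lambda-\Lambda_0$ does not depend on $l$. Integration by parts gives
$$\partial_s\Lambda\big|_{s=0}=\frac{q-1}{2c\sqrt{cq}\,(1+q)^2}\int\varphi>0 .$$
Fix $s$ with $\Lambda=\Lambda_0+2\omega$, $\omega>0$. The function $B^\circ$ of Lemma 6.2 has changed only on $[0,2\mu l]$, where $0\le zB^\circ(z)\le1$. The minimizer in (6.2) is at least $cx$, because $N\ge c$. Hence this regulation lowers $\log V(x)$ by $O(l)$.

*Caps.* Under $h_u$ the retention is $\min(\max(2y/\mu,l),u)$. For $u\ge1/2$ and small $\theta$, the difference $\Lambda-\Lambda_0$ is a continuous function of $(u,\theta)$ that does not depend on $l$. Choose a small $\delta>0$ such that it is at most $\omega$ when $u\ge1-\delta$ and $\theta\le\delta$.

Every other capped regulation lowers $\log V(x)$ by at least a positive constant independent of $l$. To see this, evaluate (6.2) at the minimizer for $(0,b_0)$, which is at most $cx+\mu$. The function $B^\circ$ has nowhere increased. If $u<1-\delta$, it has become nonpositive on $[\mu(1-\delta),\mu]$. If $u\ge1-\delta$ and $\theta>\delta$, it is at most $-\delta/(2c)$ on $[\mu u+\delta v(u)/2,\ \mu u+\delta v(u)]$.

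Fix $l$ so small that $(h,b_0(h))$ has a larger value than all these regulations, and put $\varepsilon=\psi_1(h,b_0(h))$. By (4.2), the remaining capped regulations are infeasible for small $T$. ∎

## 5. Numerical examples

**Example 5.1.** Take the parameters of [10, Example 5.1]: $m(U)=2U-0.1U^2-0.01$, $\sigma^2=50$, $l=0.5$, $c=0.05$ and $T=500$. For $u=1$ and $b=160$, the bound (4.1) is below $0.0005$. Also $T_*(160)<490$. Theorem 3.1 therefore applies to $\psi_1$ for every $\varepsilon\ge0.0005$.

**Example 5.2.** Keep $\sigma$, $l$ and $c$, and take $\mu=2$, $a=0.5$, $p=0.6$. Then $\nu(1)\approx0.484$ and $\nu_*=\nu(0.6)\approx0.442$. As $T\to\infty$ the optimal cap tends to $0.6$, and it multiplies the value by a factor of order $T^{\nu(1)-\nu_*}$.

## 6. Properties of $V(x;h,b)$ and ruin probability

The lemmas of this section are proved in the appendix. We write $\Gamma=\Gamma_h$. A tilde marks the objects of a second regulation.

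**Lemma 6.1.** *For a regulation $(h,b)$,*
$$V'(x)=\exp\int_x^b\Gamma(y(s))\,ds,\qquad cV(x)=y(x)V'(x),\qquad 0\le x\le b, \tag{6.1}$$
*and $V'=1$ above $b$. The optimal reserve process is unique in law up to ruin. The company pays $(x-b)^+$ at once, reflects at $b$ and uses the feedback $U(\cdot)$. Outside a countable set, $v(U(x))=-1/\Gamma'(y(x))$ and the net drift is $y+v\Gamma(y)$. A level below $b_0(h)$ has the same effect as $b_0(h)$. If $b\ge b_0$, then $V(x;h,b)\le V(x;0,b)$.*

**Lemma 6.2.** *Let $B^\circ$ equal $B$ on $[0,y_b]$ and $0$ afterwards. For $x>0$,*
$$\log V(x)=\min_{y>0}\Big\{\log\frac yc+\frac{cx}y-1+\int_0^\infty\min\Big(1,\frac zy\Big)B^\circ(z)\,dz\Big\}, \tag{6.2}$$
*with minimizer $cV(x)/V'(x)$. Hence $B^\circ\ge\tilde B^\circ$ implies $V(x)\ge\tilde V(x)$, strictly unless $B^\circ=\tilde B^\circ$ almost everywhere. In particular, $V(x;h,b)$ is strictly decreasing in $b\ge b_0(h)$, and $(0,b_0)$ has the largest value of all regulations.*

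The next lemma is classical; see [9]. Let $\mathcal A$ be the generator of the reserve on $(0,b)$. Let $\phi(x,r)$ solve $\mathcal A\phi=r\phi$ with $\phi(b)=1$ and $\phi_x(b)=0$. Let $\lambda_1(x)<\lambda_2(x)<\cdots$ be the eigenvalues of $-\mathcal A$ on $[x,b]$, with a Dirichlet condition at $x$ and a Neumann condition at $b$. Write $\lambda_n=\lambda_n(0)$ and $\lambda_n(b)=\infty$.

**Lemma 6.3.** *For any bounded Borel drift and any Borel retention, the $\lambda_n(x)$ are positive and nondecreasing in $x$, and $\sum_n1/\lambda_n<\infty$. For $r>0$,*
$$\mathbf E_xe^{-r\tau}=\frac{\phi(x,r)}{\phi(0,r)},\qquad \phi(x,r)=\prod_n\Big(1+\frac r{\lambda_n(x)}\Big),\qquad -\frac{\phi_x}{r\phi}=\sum_n\frac{a_n(x)}{1+r/\lambda_n(x)}, \tag{6.3}$$
*where the $a_n(x)\ge0$ are summable. Moreover $\psi_1\le\psi_2=1-e^{-\lambda_1T}$.*

For a regulation we may regard $\phi$ and $\lambda_n(\cdot)$ as functions of $y\in[0,y_b]$. Put
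$$k=\frac rc,\qquad f(y)=\frac{\phi(y)}{\phi(0)},\qquad Z=-\frac{f_y}{kf},\qquad Q=Z-B .$$

**Lemma 6.4.** *We have*
$$\frac{dQ}{dy}=Q^2-(1-k)(B+Q)^2,\qquad Q(y_b)=\frac{\theta}{c-\theta y_b}. \tag{6.4}$$
*For the regulations $(h_u,b)$, the quantities $b_0(h_u)$, $\theta$, $V(x)$, $\psi_1$ and $\psi_2$ are continuous in $(u,b)$.*

**Lemma 6.5.** *For every regulation, $\Theta:=\sum_n(\lambda_n+c)^{-1}\le T_*(b)/3$.*

**Lemma 6.6.** *Let two regulations satisfy $\tilde\theta=\theta$ and $\tilde\Gamma\le\Gamma$ on $[0,y_b]$. Then for all $x>0$,*
$$\mathbf P_x[\tau\le T]\le\mathbf P_x[\tilde\tau\le T]\qquad\text{if }T\ge T_*(\max(b,\tilde b)).$$
*Also $\mathbf E_x\tau\ge\mathbf E_x\tilde\tau$ and $\lambda_1\le\tilde\lambda_1$.*

Taking $x\ge\max(b,\tilde b)$ in Lemma 6.6 compares the two values of $\psi_1$.

## 7. Proof of main result

**Proof of Theorem 3.2.** Let $y_b$ and $\theta$ belong to $(h,b)$. Since $\Gamma_h(y_b)=-\theta$,
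$$m(U)-h(U)+\theta v(U)\le y_b\qquad\text{for all }U, \tag{7.1}$$
with equality for some $U$. We can therefore define
$$u=\min\{U:m(U)+\theta v(U)\ge y_b\},\qquad \kappa=m(u)+\theta v(u)-y_b\ge0 .$$
By continuity, $\kappa=0$ unless $u=l$. Put $g=h_u+\kappa$. Then $\Gamma_g(y_b)=-\theta$.

We claim that $\Gamma_h\le\Gamma_g$ on $[0,y_b]$. Retentions $U<u$ are free under $g$, so they need no argument. For $U\ge u$ and $y\le y_b$, (7.1) gives
$$\frac{m(U)-h(U)-y}{v(U)}\le-\theta+\frac{y_b-y}{v(U)}\le-\theta+\frac{y_b-y}{v(u)}=\frac{m(u)-\kappa-y}{v(u)}\le\Gamma_g(y).$$
This proves the claim. Now set
$$\hat b=\int_0^{y_b}\frac{dy}{c+y\Gamma_g(y)}\le b .$$
The regulation $(g,\hat b)$ has the same $y_b$ and $\theta$ as $(h,b)$. By Lemmas 6.2 and 6.6, it satisfies the weak inequalities in (i)–(iii).

Suppose $\kappa=0$, and take $b'=\hat b$. If the values agree at some $x>0$, then $\Gamma_h=\Gamma_{h_u}$ on $[0,y_b]$ by Lemma 6.2. By Lemma 6.1, the two regulations then have the same barrier and, almost everywhere, the same retention and net drift. So $(h,b)$ acts as a cap.

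Suppose $\kappa>0$, so that $u=l$. It remains to remove the flat fee $\kappa$. The level
$$b_0(h_l+s)=\int_0^{(m(l)-s)^+}\frac{dy}{c+y(m(l)-s-y)/v(l)}$$
is continuous in $s$. Let $\kappa_1$ be the least $s\in[0,\kappa]$ for which it is at most $\hat b$.

Passing from $(h_l+\kappa,\hat b)$ to $(h_l+\kappa_1,\hat b)$ raises the drift of a Brownian motion reflected at $\hat b$. Path by path, this postpones ruin and increases cumulative dividends. The value increases strictly if $\kappa_1<\kappa$. If $\kappa_1=0$, take $b'=\hat b$.

If $\kappa_1>0$, then $b_0(h_l+\kappa_1)=\hat b$, so this regulation has $\theta=0$. Lemmas 6.2 and 6.6 compare it with $(h_l,b_0(h_l))$, whose value is strictly larger. Take $b'=b_0(h_l)$.

Every barrier used above is at most $\max(b,b')$, which gives the horizon in (ii). ∎

**Proof of Theorem 3.1.** (i) By Lemmas 6.1 and 6.2,
$$V(x;h,b)\ge V(x;0,b^*)\quad\Longrightarrow\quad b\le b^*. \tag{7.2}$$
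Let $(h,b)$ be feasible, with value at least $V(x;0,b^*)$, and let $(h_u,b')$ be given by Theorem 3.2. By (7.2), both $b$ and $b'$ are at most $b^*$. Hence $(h_u,b')$ is feasible by (3.1). Its value is at least as large, and strictly larger unless $(h,b)$ acts as a cap.

It thus suffices to maximize over
$$\{(u,b):b_0(h_u)\le b\le b^*,\ \psi(h_u,b)\le\varepsilon\}.$$
By Lemma 6.4 this nonempty set is compact, and the value is continuous on it.

(ii) The first assertion follows from Lemma 6.2. Let $b^*>b_0$. If an optimal regulation had $\theta=0$, Lemma 6.6 would make $(0,b_0)$ feasible, a contradiction. So $\theta>0$.

By (i) we may take the regulation to be a cap. If $\psi<\varepsilon$, a slightly smaller $b$ is still feasible and gives a larger value. Hence $\psi=\varepsilon$. ∎

**Proof of Theorem 3.3.** (i) Let tildes refer to a capped regulation with $u<1$ and small $\theta$. Since $m$ is nondecreasing, $\tilde y_b=m(u)+\theta v(u)$. There is an uncapped regulation with the same $\theta$, because $y_b=m(1)+\theta v(1)$ satisfies $c-\theta y_b>0$. We first show that it has the larger value.

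Put $d=m(1)-m(u)>0$. The inverse function of $\Gamma_{h_u}$ is $H_u(\gamma)=\max_{U\le u}\{m(U)-\gamma v(U)\}$. By the hypothesis on $m$, there are $\gamma_1,C>0$, independent of $u$, such that $y_b-\tilde y_b\le Cd$ and
$$H_1(\gamma)-H_u(\gamma)\ge d/2,\qquad H_u(\gamma)\ge m(l)/2\qquad(0\le\gamma\le\gamma_1).$$
The derivative of $z\gamma/(c+z\gamma)$ in $\gamma$ is $cz/(c+z\gamma)^2$. Integrating it between the graphs of $\max(\tilde\Gamma,-\theta)$ and $\Gamma$ gives
$$\int_0^\infty z(B^\circ-\tilde B^\circ)\,dz\ge\int_0^{\gamma_1}\!\!\int_{H_u(\gamma)}^{H_1(\gamma)}\frac{cz\,dz\,d\gamma}{(c+z\gamma)^2}-\int_{\tilde y_b}^{y_b}\frac{\theta z\,dz}{c-\theta z}\ge\Big(\frac1{C'}-C'\theta\Big)d .$$
This is positive for $\theta\le\theta_0$, where $\theta_0>0$ does not depend on $u$.

The function $B^\circ-\tilde B^\circ$ changes sign at most once, from positive to negative. The weight $\min(1,z/y)/z$ is positive and nonincreasing in $z$. So $\int\min(1,z/y)(B^\circ-\tilde B^\circ)dz>0$ for every $y>0$, and (6.2) gives $V(x)>\tilde V(x)$.

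If the capped regulation were optimal, both barriers would be at most $b^*$ by (7.2). Lemma 6.6 would make the uncapped regulation feasible, a contradiction. Thus no optimal cap has $u<1$ and $\theta\le\theta_0$.

By Lemmas 6.2 and 6.4, the compact sets
$$\{(u,b):b_0(h_u)\le b\le b_1,\ V(x;h_u,b)\ge V(x;0,b_1)\}$$
decrease to $\{(1,b_0)\}$ as $b_1\downarrow b_0$. Choose $b_1>b_0$ so that $\theta\le\theta_0$ on this set. If $b^*\le b_1$, every optimal capped regulation lies in it, and so has $u=1$ and $b=b^*$.

(ii) Constants may now depend on the model, $x$ and $\varepsilon$ only. Put $x_1=\max(x,m(1)/c)$. Consider a feasible Borel feedback retention with barrier $b$ and no charge, and define $S$ as in Theorem 4.1. Since $\eta$ is bounded away from zero,
$$(1-\varepsilon)T\le\mathbf E_b\tau=\int_0^b\!\!\int_s^b\frac{e^{S(t)-S(s)}}{v(U(t))}\,dt\,ds\le Ce^{S(b)}. \tag{7.3}$$
In particular $b>x_1$ for large $T$.

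The return $J$ solves $vJ''+mJ'=cJ$ with $J(0)=0$ and $J'(b)=1$. Put $j=J'/J$. The function $Y=c/j$ starts at $0$ and solves $Y'=c+Y(m-Y)/v$. Hence $1/C\le j\le C$ on $[x,b]$.

Suppose $\nu(U(\cdot))\ge\nu_0\ge\nu_*$ on $(x_1,b]$. We have $c/v=\nu(1+\nu)\eta^2$ and $\nu_0^2\eta^2/j\ge2\nu_0\eta-j$. Therefore
$$(\log j)'=\frac c{vj}-\eta-j\ge\frac{1+2\nu_0}{\nu_0}(\nu_0\eta-j).$$
Integration gives $\int_{x_1}^bj\ge\nu_0S(b)-C$. By (7.3),
$$J(x)\le J(x_1)=\frac1{j(b)}\exp\Big(-\int_{x_1}^bj\Big)\le CT^{-\nu_0}.$$
Every feedback allows $\nu_0=\nu_*$. Under $h_u$ the company uses the retention $u$ above $b_0(h_u)\le x_1$, so in that case we may take $\nu_0=\nu(u)$.

Conversely, (4.1) shows that $(h_u,b)$ is feasible for $b=(\log T+C)/\eta(u)$. On $[x_1,b]$ the equation for $J$ has constant coefficients, and its positive characteristic root is $\nu(u)\eta(u)$. The bounds on $j$ then give
$$1/C\le J(b)\le CJ(x)e^{\nu(u)\eta(u)b}.$$
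So $J(x)\ge T^{-\nu(u)}/C'$.

Finally, (3.1) holds for large $T$. Theorem 3.1 gives $V^*(x)\asymp T^{-\nu_*}$, and optimal caps satisfy $\nu(u)-\nu_*=O(1/\log T)$. ∎

## 8. Appendix

**Proof of Lemma 6.1.** Define $V$ by $V(0)=0$, the first formula in (6.1), and $V'=1$ above $b$. Since $(yV')'=(N-y\Gamma)V'=cV'$, the second formula holds. On $(0,b)$,
$$v(U)V''+(m-h)(U)V'-cV=V'\,[(m-h)(U)-y-v(U)\Gamma(y)]\le0,$$
with equality exactly at the maximizers in (2.2). Above $b$ the left side equals $(m-h)(U)-y_b-c(x-b)$, which is negative because $\Gamma(y_b)\le0$.

The function $V$ is nonnegative and $C^1$, with bounded Lipschitz derivative, and $V'=1$ wherever dividends are allowed. Itô's formula shows that every return is at most $V$. Equality holds for the reflected diffusion with feedback $U(\cdot)$. That diffusion exists and is unique in law, since it is one-dimensional with bounded coefficients and $v\ge v(l)>0$.

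Conversely, equality forces the reserve to spend no time above $b$, and the retention to be a maximizer at almost all times. Where $\Gamma$ is differentiable, the maximizer is unique and satisfies $v=-1/\Gamma'$ and $m-h=y+v\Gamma$. The other levels form a countable set, in which the reserve spends no time. This proves uniqueness.

For a level below $b_0(h)$, use the function $V$ built for $b_0(h)$. It has $V'>1$ below $b_0(h)$, so the same argument applies.

Finally, if $b\ge b_0$, the increasing function $V(\cdot;0,b)$ satisfies the differential inequalities above for every $h\ge0$. This gives the last assertion. ∎

**Proof of Lemma 6.2.** Put $X(y)=c^{-1}\int_0^y(1-zB^\circ(z))dz$. Since $1-zB=c/N$, the function $X$ is strictly increasing and inverts $y(\cdot)$ on $[0,y_b]$. By Lemma 6.1, for all $y>0$,
$$\log V(X(y))=\log(y/c)+\int_y^\infty B^\circ,\qquad \frac{V'}{V}(X(y))=\frac cy .$$
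The expression in braces in (6.2) equals $\log V(X(y))+c(x-X(y))/y$. Its derivative in $y$ is $c(X(y)-x)/y^2$. So its minimum is attained where $X(y)=x$, which proves (6.2).

The comparison follows by evaluating both expressions at the minimizer for $V$. Raising $b$ above $b_0(h)$ adds an interval on which $B^\circ<0$. Finally, $(0,b_0)$ has $B^\circ=\Gamma_0^+/(c+y\Gamma_0^+)$, which dominates the function $B^\circ$ of every regulation. ∎

**Proof of Lemma 6.3.** Write $\mathcal A=ve^{-S}\frac d{dx}e^S\frac d{dx}$, where $S'$ is the drift divided by $v$. This is a regular Sturm–Liouville operator in $L^2(e^Sv^{-1}dx)$. The min-max principle gives positivity and monotonicity of $\lambda_n(x)$.

The first formula in (6.3) follows from Itô's formula. The function $\phi(x,\cdot)$ is entire of order at most $1/2$, equals $1$ at $0$, and has the simple zeros $-\lambda_n(x)$. Hadamard's theorem gives the product and the summability.

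Let $e_n$ be the orthonormal eigenfunctions on $[x,b]$. The function $\phi/\phi(x)-1$ satisfies both boundary conditions, so
$$\frac{\phi}{\phi(x)}=\sum_n\frac{\langle1,e_n\rangle\, e_n}{1+r/\lambda_n(x)} .$$
Integrating $\mathcal A\phi=r\phi$ gives $-e^{S(x)}\phi_x(x)=r\langle1,\phi\rangle$. The third formula follows, with $a_n=e^{-S(x)}\langle1,e_n\rangle^2$. This identity also shows that $\phi_x/(r\phi)$ is jointly continuous up to $r=0$.

Under $\mathbf P_b$, the time $\tau$ is a sum of independent exponential variables with rates $\lambda_n$. Hence $\mathbf P_b[\tau>t]\ge e^{-\lambda_1t}$, and $e^{\lambda_1t}\mathbf P_b[\tau>t]$ has a finite positive limit. This gives the last assertion. ∎

**Proof of Lemma 6.4.** In this paragraph primes denote derivatives in $x$. Put $\gamma=\Gamma(y(x))$ and $\zeta=-\phi'/(k\phi)=NZ$. By Lemma 6.1, almost everywhere,
$$\gamma'=-\frac Nv,\qquad \frac{N'}N=\gamma-\frac yv,\qquad \zeta'=k\zeta^2-\gamma\zeta-\frac{c+y\zeta}v .$$
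Since $Q=(\zeta-\gamma)/N$,
$$NQ'=k\zeta^2-\gamma\zeta-\frac{y(\zeta-\gamma)}v-(\zeta-\gamma)\Big(\gamma-\frac yv\Big)=(\zeta-\gamma)^2-(1-k)\zeta^2 .$$
The terms containing $v$ have cancelled. Division by $N^2$ gives the equation in (6.4), and $Z(y_b)=0$ gives the boundary value.

With $P=Q\phi$, (6.4) becomes the linear system
$$\phi_y=-k(B\phi+P),\qquad P_y=(k-1)B^2\phi+(k-2)BP,$$
with $(\phi,P)=(1,-B)$ at $y_b$. By analyticity it determines $\phi$ for all complex $r$.

The function $\Gamma_{h_u}(y)$ is jointly continuous and uniformly Lipschitz in $y$. Hence $b_0(h_u)$, $y_b$, $\theta$ and $V(x)$ are continuous in $(u,b)$. So is $\phi(0,r)$, locally uniformly in $r$. Hurwitz's theorem gives continuity of $\lambda_1$, and hence of $\psi_2$. The law of $\tau$ under $\mathbf P_b$ is weakly continuous in $(u,b)$ and has no atoms, which gives continuity of $\psi_1$. ∎

**Proof of Lemma 6.5.** For $r=c$, the solution of (6.4) is $Q=\theta/(c-\theta y)$. Hence $-\phi_x/\phi=c(\gamma+\theta)/(c-\theta y)$. Put $\chi=(c-\theta y)/N$. It takes values in $(0,1]$ and equals $1$ at $x=0$ and $x=b$.

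The Green kernel of $c-\mathcal A$ is built from $V$ and $\phi$, and $V'/V=c/y$. Mercer's theorem gives
$$\Theta=\int_0^b\frac{dx}{v\,(V'/V-\phi_x/\phi)}=\frac1c\int_0^b\frac{\chi y}v\,dx .$$
Differentiation in $x$ gives $\chi'=\chi y/v-(1-\chi)c/y$. Let $g=y^2/(y^2+cv(l))$, which is increasing in $x$. Both $(1-g)y/v$ and $gc/y$ are at most $cy/(y^2+cv(l))\le\frac12\sqrt{c/v(l)}$. Therefore
$$\frac{\chi y}v=\chi\,\frac{(1-g)y}v+(1-\chi)\frac{gc}y+g\chi'\le\frac12\sqrt{\frac c{v(l)}}+g\chi' .$$
Also $\int_0^bg\chi'=\int_0^bg'(1-\chi)\le1$. Thus $\Theta\le1/c+b/(\sigma l\sqrt{2c})$. ∎

**Proof of Lemma 6.6.**

*Step 1: a common interval.* Since $\tilde\Gamma(y_b)\le-\theta$, we have $\tilde y_b\le y_b$. On $[\tilde y_b,y_b]$ set
$$\tilde B=-\frac\theta{c-\theta y},\qquad \tilde Z=0,\qquad \tilde Q=-\tilde B,\qquad \tilde f=\tilde f(\tilde y_b),\qquad \tilde\lambda_n(\cdot)=\infty .$$
Then $\tilde Q$ satisfies (6.4), with $\tilde B$ in place of $B$, on all of $[0,y_b]$. Moreover $\Delta:=B-\tilde B\ge0$ there.

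Put $w=\tilde y(x\wedge\tilde b)$ and $w'=y(x\wedge b)$. Since $N\ge\tilde N$ on $[0,\tilde y_b]$, we have $w\le w'$. The Laplace transforms of $\tilde\tau$ and $\tau$ are $\tilde f(w)$ and $f(w')$.

*Step 2: an identity for their difference.* The function $D=Q-\tilde Q$ vanishes at $y_b$. Subtracting the two equations gives
$$D_y=(kZ+k\tilde Z-B-\tilde B)D-(1-k)(Z+\tilde Z)\Delta .$$
With $M(y)=\exp\int_0^y(B+\tilde B)$, this integrates to
$$(DMf\tilde f)(s)=(1-k)\int_s^{y_b}(Z+\tilde Z)\,\Delta\,Mf\tilde f\,dz .$$
Next, $(\tilde f/f)_y=k(\Delta+D)\tilde f/f$ and $f_y=-kZf$. Integrate the first relation over $[0,w]$ and the second over $[w,w']$. We obtain
$$\tilde f(w)-f(w')=r\,\hat\alpha(r)+r(c-r)\,\hat\beta(r), \tag{8.1}$$
where
$$c\,\hat\alpha=\int_w^{w'}Zf\,dz+\int_0^w\Delta(s)\tilde f(s)\frac{f(w)}{f(s)}\,ds,$$
$$c^2\hat\beta=\int_0^w\!\!\int_s^{y_b}\Delta(z)\frac{M(z)}{M(s)}\,(Z+\tilde Z)(z)\,\tilde f(z)\,\frac{f(z)}{f(s)}\,\frac{f(w)}{f(s)}\,dz\,ds .$$

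Neither $\Delta$ nor $M$ depends on $r$. By (6.3), $Z$ and $\tilde Z$ are completely monotone in $r$. So is each ratio $f(z)/f(s)$ with $z\ge s$, being the transform of a passage time, and likewise for $\tilde f$. Hence $\hat\alpha$ and $\hat\beta$ are Laplace transforms of finite positive measures $\alpha$ and $\beta$ on $[0,\infty)$.

*Step 3: the tail of $\beta$.* Put $t_0=2\Theta+\tilde\Theta$. Let $\mathcal M$ be the cone of finite positive measures $\pi$ for which $t\mapsto\int_{[0,t]}e^{-cs}\pi(ds)$ is concave on $(t_0,\infty)$. It is closed under weak limits. We show that $\beta\in\mathcal M$.

Consider a finite sum of independent exponential variables with rates $\rho_i$, where $\sum_i(\rho_i+c)^{-1}\le t_0$. Its density times $e^{-ct}$ is proportional to the density $g$ of such a sum with rates $\rho_i+c$. The function $g$ is log-concave. Differentiating its Laplace transform gives
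$$t\,g(t)=\int_0^tg(t-s)\sum_ie^{-(\rho_i+c)s}ds\le t_0\max g .$$
So the mode of $g$ is at most $t_0$, and the law of the original sum belongs to $\mathcal M$. So does the unit mass at $0$.

For $\rho\le\rho'\le\infty$, the ratio $(1+r/\rho')/(1+r/\rho)$ is the transform of a mixture of the unit mass at $0$ and the exponential law with rate $\rho$. Expanding finite products and passing to the limit, we find that
$$\prod_i\frac{1+r/\rho_i'}{1+r/\rho_i},\qquad\text{with }\ \rho_i\le\rho_i'\le\infty,\quad \sum_i\frac1{\rho_i}<\infty,\quad \sum_i\frac1{\rho_i+c}\le t_0, \tag{8.2}$$
is the transform of a member of $\mathcal M$.

By (6.3), the product $\tilde f(z)\,\frac{f(z)}{f(s)}\,\frac{f(w)}{f(s)}$ has the form (8.2). Its rates $\rho_i$ are the $\tilde\lambda_n$ and two copies of the $\lambda_n(s)\ge\lambda_n$. Each term of the series for $Z(z)$ or $\tilde Z(z)$ is a nonnegative constant divided by one numerator of this product. Multiplication by such a term therefore preserves the form (8.2), up to that constant.

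So the integrand of $\hat\beta$ is the transform of a member of $\mathcal M$. It is jointly continuous in $(s,z,r)$ for $r\ge0$. Approximation by Riemann sums now gives $\beta\in\mathcal M$.

*Step 4: conclusion.* Let $F(t)=\mathbf P_x[\tilde\tau\le t]-\mathbf P_x[\tau\le t]$. By (8.1), its Laplace transform is $\hat\alpha+(c-r)\hat\beta$. Thus, as distributions,
$$F=\alpha+c\beta-\beta'=\alpha-e^{ct}(e^{-ct}\beta)' .$$
By Step 3 this is nonnegative on $(t_0,\infty)$. Right-continuity gives $F(T)\ge0$ for all $T\ge t_0$, and Lemma 6.5 gives $t_0\le T_*(\max(b,\tilde b))$.

Taking $x\ge\max(b,\tilde b)$ and letting $T\to\infty$ gives $\lambda_1\le\tilde\lambda_1$. Finally,
$$\mathbf E_x\tau-\mathbf E_x\tilde\tau=\int_0^\infty F\,dt=\hat\alpha(0)+c\hat\beta(0)\ge0 .\qquad∎$$
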